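# Saddle points and active sets of SQP methods without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a family of SQP iterations with a fixed matrix $B$. It includes the always consistent subproblem of Mo, Zhang and Wei, the standard SQP subproblem and gradient projection. We consider KKT points at which the active gradients are independent and $B$ exceeds the Hessian of the Lagrangian. Strict complementarity is not assumed. For $C^\infty$ data and damped steps that become constant, apart from countably many step parameters, almost no starting point gives linear convergence to a strict saddle of this kind. Under an error bound, which every quadratic program satisfies, all convergence is linear, so these saddles are avoided. For analytic data, the active set of the subproblem changes only finitely often along every such linearly convergent sequence. Saddle avoidance is false for $C^p$ data with any finite $p$, and false for $C^\infty$ data without the error bound, however small the steps. It is also false for the original algorithm of Mo, Zhang and Wei with identity matrices, already for a cubic objective and two bounds.

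*Keywords:* SQP method; Gradient projection; Strict saddle; Strict complementarity; Active set

## 1. Introduction

We study the program

$$\min f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\tag{1}$$

where $f,c_i:\mathbb R^n\to\mathbb R$ are at least twice continuously differentiable. Given a symmetric positive definite matrix $B$ and a number $\gamma\ge0$, let $(d(x),z(x))$ solve

$$\min_{d,z}\ z+\tfrac12d^TBd\quad\text{s.t.}\quad \nabla f(x)^Td\le z,\quad c_i(x)+\nabla c_i(x)^Td\le\gamma z,\quad i\in I.\tag{2}$$

For $\gamma=0$ this is the standard SQP subproblem, and with affine constraints it gives a gradient projection step. For $\gamma=1$ it is the subproblem of Mo, Zhang and Wei [10], which is consistent at every $x$. At feasible points it goes back to Pironneau and Polak [13]. The weight $\gamma$ appears in Lawrence and Tits [7].

The convergence theory in [10] stops at first-order conditions, but both examples of that paper compare the quality of the limits reached by different methods. This raises the question whether such a method, started at random, can converge to a *strict saddle*. We use this term for a KKT point at which the Lagrangian has negative curvature in a direction tangent to all active constraints.

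Without constraints, Lee et al. [8] showed that gradient descent almost surely avoids strict saddles. Davis and Drusvyatskiy [2] extended this to damped proximal methods, assuming an active manifold. For (1) their assumption amounts to strict complementarity, which makes the iteration map differentiable near the saddle. Nouiehed, Lee and Razaviyayn [12] showed that gradient projection can converge with positive probability to a point with a one-sided direction of negative curvature; see also the hardness results in [6]. Their point is not a strict saddle in the present sense. In [18], strict complementarity is removed for sparse optimization by injecting random perturbations during the run. To our knowledge, the question has remained open for deterministic iterations when some active constraints have zero multipliers.

The obstacle is that these constraints may enter and leave the active set of (2) infinitely often. The identification theorems of Burke and Moré [1] and Hare and Lewis [5] exclude this by assuming nondegeneracy. Without that assumption, Fadili, Malick and Peyré [4] place the active set between two bounds. The test of Facchinei, Fischer and Kanzow [3] finds the constraints active at the limit, but does not control the subproblem.

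In this paper we obtain three results. The first two concern KKT points at which the active gradients are independent and $B$ exceeds the Hessian of the Lagrangian.

- For analytic data and a constant damped step, the active set of (2) becomes constant along every linearly convergent sequence (Theorem 1).
- For $C^\infty$ data and all but countably many step parameters, almost no starting point gives linear convergence to a strict saddle. Under an error bound, almost none gives convergence at any rate (Theorem 2).
- In the last statement, infinite differentiability and the error bound are both needed. If either is dropped, periodic switching of two constraints can attract an open set to a strict saddle. The same mechanism traps the algorithm of [10] with $B_k$ equal to the identity (Theorem 3).

Section 2 states the algorithm and Section 3 establishes its convergence. Theorems 1 and 2 are proved in Section 4. Section 5 contains the examples, and Section 6 concludes.

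## 2. The algorithm

After a linear change of variables we may take $B=\mathrm{Id}$, and we do so in all proofs. Put $\Phi(x)=\max\{0,c_1(x),\dots,c_m(x)\}$, and let $r_i=\gamma z-c_i-\nabla c_i^Td$ be the slacks in (2). The optimality conditions of (2) are

$$d+\nu\nabla f+\sum_i\mu_i\nabla c_i=0,\qquad \nu+\gamma\sum_i\mu_i=1,\tag{3}$$

$$0\le\nu\perp z-\nabla f^Td\ge0,\qquad 0\le\mu_i\perp r_i\ge0 .\tag{4}$$

Multiplying the first equation by $d$ gives $z=-\|d\|^2+\sum_i\mu_ic_i$. Hence

$$\gamma z\le\Phi(x)-\gamma\|d\|^2,\qquad\text{and}\qquad z\le-\|d\|^2\ \text{ if }\Phi(x)=0.\tag{5}$$

Our line search is of the phase I–phase II type [14]. As in Muşat and Boumal [11], it starts from the last accepted step.

**Algorithm 1.**

*Step 0:* Choose $x_0\in\mathbb R^n$ and $\bar t,\omega\in(0,1)$. Set $t_{-1}=\bar t$ and $k=0$.

*Step 1:* Compute $d_k=d(x_k)$.

*Step 2:* Let $t_k$ be the first $t$ among $t_{k-1},\omega t_{k-1},\omega^2t_{k-1},\dots$ such that

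$$c_i(x_k+td_k)\le\Phi(x_k)-\tfrac12\gamma t\,d_k^TBd_k,\quad i\in I,$$

and, if $\Phi(x_k)=0$, also $f(x_k+td_k)\le f(x_k)-\tfrac12t\,d_k^TBd_k$.

*Step 3:* Set $x_{k+1}=x_k+t_kd_k$, increase $k$ by one and return to Step 1.

If $d_k=0$, the sequence is constant from then on.

## 3. Global convergence

The following assumption is in force whenever we refer to Algorithm 1.

**Assumption 1.** Either $\gamma>0$, or $\gamma=0$, the constraints are affine and $x_0$ is feasible.

The next one is used only where stated.

**Assumption 2.** There is no $x$ at which $0\in\operatorname{conv}\{\nabla c_i(x):c_i(x)=\Phi(x)\}$.

Let $x^*$ be a KKT point with active set $A$ and linearly independent gradients $a_i=\nabla c_i(x^*)$, $i\in A$. Let $\lambda$ be its multiplier, $A_+=\{i:\lambda_i>0\}$, and $H$ the Hessian of the Lagrangian. For $J\subseteq A$ put $L_J=\{y:a_i^Ty=0,\ i\in J\}$. We write $P_J$ for the orthogonal projector onto $L_J$.

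**Definition 1.** Such a point $x^*$

1. is *admissible* if $B-H$ is positive definite;
2. is a *strict saddle* if $y^THy<0$ for some $y\in L_A$;
3. satisfies the *error bound* if $f$ is constant near $x^*$ on the set $\mathcal S$ of KKT points, and for $(x,\lambda')$ near $(x^*,\lambda)$,
$$\operatorname{dist}(x,\mathcal S)\le C\Big(\big\|\nabla f(x)+\sum_i\lambda_i'\nabla c_i(x)\big\|+\|\min\{\lambda',-c(x)\}\|\Big).$$

Admissibility corresponds to the usual bound on the stepsize of a gradient method. The error bound holds for every quadratic program [9,16]. It also holds if the form $H$ is nonsingular on each $L_J$ with $A_+\subseteq J\subseteq A$. Indeed, the KKT residual is then a selection of finitely many local diffeomorphisms that vanish at $(x^*,\lambda)$.

Below, $C$ and $c_0$ denote positive constants that may change from line to line.

**Lemma 1.** *Step 2 is well defined. If $\{x_k\}$ is bounded, then $t_k$ is constant for large $k$ and $d$ vanishes at every accumulation point. Under Assumption 2, these points are KKT points.*

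**Proof.** By (5),
$$c_i(x+td)\le\Phi(x)-t\gamma\|d\|^2+Ct^2\|d\|^2,$$
and the last term is absent for affine constraints. At feasible points, $f(x+td)\le f(x)-t\|d\|^2+Ct^2\|d\|^2$. So all sufficiently small $t$ are accepted, uniformly on bounded sets, and $t_k$ is reduced only finitely often.

Either $\Phi$ decreases by $c_0\|d_k\|^2$ at every step, or the iterates become feasible and $f$ does so. Thus $d_k\to0$. The map $d$ is continuous, so it vanishes at accumulation points.

Suppose $d(x)=0$. If $\nu=0$, then $\gamma z\ge\Phi(x)$, and (3), (4) contradict Assumption 2. Hence $\nu>0$ and $z=0$, and $x$ is a KKT point with multiplier $\mu/\nu$. □

We now describe (2) near a KKT point $x^*$ with independent active gradients, for any $\gamma\ge0$. Inactive constraints play no role there and are dropped. Put

$$\nu^*=\Big(1+\gamma\sum_i\lambda_i\Big)^{-1},\qquad M=\mathrm{Id}-\nu^*H,\qquad \ell(\xi)=\sum_i\lambda_ia_i^T\xi=-\nabla f(x^*)^T\xi .$$

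If $x^*$ is admissible, then $M$ is positive definite.

Write $w=(x,d,z,\nu,\mu,r)$ and $w^*=(x^*,0,0,\nu^*,\nu^*\lambda,0)$. Let $\mathcal F(w)=0$ consist of (3), the equation $z=\nabla f^Td$ and the definitions of the $r_i$. Its linearization at $w^*$, in the direction $(\xi,\delta,\zeta,\hat\nu,\hat\mu,\hat r)$, is

$$\begin{gathered}\delta+\nu^*H\xi+\sum_i(\hat\mu_i-\hat\nu\lambda_i)a_i=0,\qquad \hat\nu+\gamma\sum_i\hat\mu_i=0,\\ \ell(\delta)+\zeta=0,\qquad a_i^T(\xi+\delta)+\hat r_i-\gamma\zeta=0 .\end{gathered}\tag{6}$$

For $A_+\subseteq J\subseteq A$, the *branch* $w^J(x)$ is the solution of $\mathcal F(w)=0$ with $r_i=0$ for $i\in J$ and $\mu_i=0$ for $i\notin J$. For a given step $t$, put $T(x)=x+td(x)$ and $T^J(x)=x+td^J(x)$.

**Lemma 2.** *Near $x^*$, problem (2) has a unique primal–dual solution. It is Lipschitz in $x$ and agrees at each $x$ with the branch $J=\{i:r_i=0\}$. Each branch is as smooth as the gradients of the data. At $x^*$,*

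$$Dz^J=\nu^*\ell,\qquad \ell\circ Dd^J=-\nu^*\ell,\qquad Dd^J\xi=(P_JM-\mathrm{Id})\xi+\ell(\xi)e_J\tag{7}$$

*for some vector $e_J$. If $x^*$ is admissible and $0<t<1$, then $DT^J(x^*)$ is invertible. If $x^*$ is a strict saddle and $t>0$, then $DT^J(x^*)$ has an eigenvalue greater than one.*

**Proof.** The vectors $(\nabla f(x^*),-1)$ and $(a_i,-\gamma)$, $i\in A$, are independent because $1+\gamma\sum_i\lambda_i\ne0$. The objective of (2) is strongly convex on the subspace $z=\nabla f^Td$. So each branch solves a nonsingular linear system. These two conditions also give a locally unique Lipschitz solution by Robinson's theorem [15], and convexity makes it unique. By continuity, $\nu>0$ and $\mu_i>0$ for $i\in A_+$.

Sum the last equations of (6) with weights $\lambda_i$, using $\hat r_i=0$ on $A_+$. This gives $\zeta=\nu^*\ell(\xi)$. The remaining equations give (7).

Thus $DT^J(x^*)$ acts on $\ker\ell$ as $(1-t)\mathrm{Id}+tP_JM$, and multiplies $\ell$ by $1-t\nu^*$. If $M$ is positive definite, its eigenvalues are at least $1-t$. On the invariant subspace $L_J\supseteq L_A$ it equals $\mathrm{Id}-t\nu^*P_JH$, which proves the last assertion. □

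The next argument follows the pattern of Luo and Tseng [9].

**Lemma 3.** *Let $0<t\le1$ and let $x_{k+1}=T(x_k)$ be bounded. If all accumulation points are admissible and satisfy the error bound, then $\{x_k\}$ converges R-linearly.*

**Proof.** Fix an accumulation point $x^*$. All estimates are for $x\to x^*$. The optimal value $\theta=z+\frac12\|d\|^2$ of (2) is $C^1$. Its gradient is the $x$-gradient of the Lagrangian of (2), so by (3),

$$\nabla\theta=-\nu\nabla f-Md+o(\|d\|).\tag{8}$$

Let $x_s=x+sd$ with $d=d(x)$. Along this segment, the derivative of the solution is almost everywhere that of a branch. Since $\ell(d)=-z+o(\|d\|)$ and $d^TMP_JMd\ge0$, (7) gives

$$d^TMd(x_s)\ge(1-s)d^TMd-C|z|\|d\|-o(\|d\|^2),\qquad z(x_t)=(1-t\nu^*)z+o(\|d\|).$$

We also have
$$\nu(x_s)=\nu(x)+O(\|d\|),\qquad \nabla f(x_s)^Td=z+O(\|d\|^2),\qquad \theta(x_t)=O(|z|)+o(\|d\|).$$
Integrating (8), we find that $f+\theta/\nu$ changes from $x$ to $x_t$ by at most

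$$-\frac{t}{2\nu(x)}d^TMd+C|z|\|d\|+o(\|d\|^2).$$

The change of $z^2$ is at most $-t\nu^*z^2+o(\|d\|^2)$. Hence, for every large $\sigma$, the function $\Psi=f+\theta/\nu+\sigma z^2$ satisfies $\Psi(T(x))\le\Psi(x)-c_0\|d\|^2$ near $x^*$.

The error bound with $\lambda'=\mu/\nu$ gives $x'\in\mathcal S$ with $\|x-x'\|\le C\|d\|$. Integrating (8) from $x'$, where $d$ and $\theta$ vanish, gives
$$\theta(x)=-\nu(x)\big(f(x)-f(x')\big)+O(\|d\|^2).$$
Therefore $|\Psi(x)-f(x^*)|\le C\|d\|^2$.

By compactness, one $\sigma$ serves all accumulation points. So $\Psi(x_k)$ eventually decreases to a limit $\Psi^*$, and
$$\Psi(x_k)-\Psi^*\le C\|d_k\|^2\le C\big(\Psi(x_k)-\Psi(x_{k+1})\big).$$
It follows that $\|d_k\|$ decays geometrically. □

## 4. Active sets and saddle points

The *rate* of a sequence $e_k$ is $\limsup\|e_k\|^{1/k}$. A sequence is *negligible* if its rate is zero. It is *tame* if it is a polynomial in $k$ plus a sequence of rate less than one.

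Let $\mathcal Q$ be the class of convex $C^1$ functions on a Euclidean space that agree with a quadratic form on each of finitely many full-dimensional polyhedral cones covering the space. The following lemma is the main tool.

**Lemma 4.** *Let $\psi\in\mathcal Q$ and let $\xi_k$ have rate at most one. If $\xi_{k+1}-\nabla\psi(\xi_k)$ is tame, then $\xi_k$ is tame.*

**Proof.** Let $q(k)$ be the polynomial part of $\xi_{k+1}-\nabla\psi(\xi_k)$. Take an integer $s\ge0$ with $\deg q\le s$, and let $q_s$ be the coefficient of $k^s$. Put $p_k=k(k+1)\cdots(k+s-1)$, with $p_k=1$ for $s=0$.

*Claim.* If $q_s=0$ or $\xi_k=o(k^{s+1})$, then $\xi_k/p_k$ converges to some $u$ with $u=\nabla\psi(u)+q_s$. For $s=0$ the convergence is geometric.

The claim implies the lemma. Start with $s>\deg q$. The second-order part $\psi_u$ of $\psi$ at $u$ belongs to $\mathcal Q$, and by homogeneity
$$\nabla\psi(p_ku+y)=p_k\nabla\psi(u)+\nabla\psi_u(y)\quad\text{when }\|y\|/p_k\text{ is small}.$$
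So $\xi_k-p_ku=o(k^s)$ satisfies a recursion of the same kind for $\psi_u$. Its polynomial part is $q(k)-p_kq_s-(p_{k+1}-p_k)u$, of degree at most $s-1$. We repeat this down to $s=0$.

To prove the claim, put $\eta_k=\xi_k/p_k$. Then

$$(1+s/k)\eta_{k+1}=\nabla\psi(\eta_k)+q_s+b/k+\varepsilon_k$$

for some vector $b$, with $\varepsilon_k=O(k^{-2})$. If $s=0$, then $b=0$ and $\varepsilon_k$ has rate less than one. Define

$$\Theta(\eta)=\tfrac12\|\eta\|^2-\psi(\eta)-\langle q_s,\eta\rangle,\qquad R(\eta)=\tfrac s2\|\eta-b/s\|^2\quad(R=0\text{ if }s=0).$$

Write $\Theta_k$ and $R_k$ for the values at $\eta_k$, and let $G_k=\nabla\Theta(\eta_k)+\nabla R(\eta_k)/k$. Then $(1+s/k)(\eta_{k+1}-\eta_k)=\varepsilon_k-G_k$. Convexity of $\psi$ gives the first of the following inequalities for large $k$, and $\|\nabla R\|^2=2sR$ gives the second:

$$\Theta_{k+1}+R_{k+1}/k\le\Theta_k+R_k/k-\tfrac13\|G_k\|^2+\|\varepsilon_k\|^2,\tag{9}$$

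$$\|\nabla\Theta(\eta_k)\|^2\le2\|G_k\|^2+4sR_k/k^2.\tag{10}$$

On the $j$th cone, $\Theta(\eta)=\frac12\langle Q_j\eta,\eta\rangle-\langle q_s,\eta\rangle$ with $Q_j$ symmetric. Call the cone *solvable* if $q_s$ is in the range of $Q_j$. On a solvable cone, $|\Theta-\kappa_j|\le C\|\nabla\Theta\|^2$ for a constant $\kappa_j$. On the other cones, $\|\nabla\Theta\|\ge c_0$.

*(a) The sequence $E_k=\Theta_k+R_k/k$ is bounded.* By (9), it is bounded or tends to $-\infty$. Since $|\langle Q_j\eta,\eta\rangle|\le C\|Q_j\eta\|^2$, (10) gives

$$E_k\ge-C(\|G_k\|^2+1)-\langle q_s,\eta_k\rangle.\tag{11}$$

On solvable cones, the last term may be omitted.

Suppose $E_k\to-\infty$. If $q_s=0$, then $\|G_k\|^2\ge c_0|E_k|$ for large $k$. If instead $\eta_k=o(k)$, then $\|G_k\|\ge c_0$ on both kinds of cone. Hence $E_k\le-c_0k$ by (9), and (11) again gives $\|G_k\|^2\ge c_0|E_k|$. In both cases (9) makes $|E_k|$ grow exponentially. This is impossible, because $\eta_k$ has rate at most one.

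*(b) The values $\Theta_k$ converge.* By (a) and (9), both $\sum\|G_k\|^2$ and $\sum R_k/k^2$ are finite. So $\nabla\Theta(\eta_k)\to0$, $\eta_{k+1}-\eta_k\to0$ and $\Theta_{k+1}-\Theta_k\to0$. Eventually only solvable cones are visited, all with the same constant $\kappa$. Thus $y_k=\Theta_k-\kappa$ tends to zero and satisfies

$$|y_k|\le C(\|G_k\|^2+R_k/k^2).\tag{12}$$

If $s=0$, then (9) and (12) give
$$y_k\ge-\sum_{j\ge k}\|\varepsilon_j\|^2,\qquad y_{k+1}\le y_k-c_0|y_k|+\|\varepsilon_k\|^2.$$
Hence $y_k$, and then $G_k$, decay geometrically. This proves the claim for $s=0$.

*(c) If $s\ge1$, then $\eta_k$ is bounded and $\sum k\|G_k\|^2<\infty$.* Put $N_k=(k-1)y_k+R_k$. By (12),
$$0\le R_k\le2N_k+Ck\|G_k\|^2.$$
Multiplying (9) by $k$ and using (12) once more, we obtain

$$N_{k+1}\le(1+C/k^2)N_k-\tfrac14k\|G_k\|^2+O(k^{-3}).$$

So $N_k$ is bounded above. If $N_k\le-1$ for some large $k$, then $k\|G_k\|^2\ge c_0|N_k|$, and $|N_k|$ grows exponentially from then on. This is again impossible. Hence $N_k$ is bounded, the series converges, and $R_k$ is bounded.

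*(d) If $s\ge1$, then $\eta_k$ converges.* For a solvable cone, let $u_j$ minimize $R$ on $\{\eta:Q_j\eta=q_s\}$. Suppose $\eta_k$ lies in this cone. The components of $s(\eta_k-u_j)$ and of $kG_k$ in $\ker Q_j$ are equal. The remaining component of $\eta_k-u_j$ is $O(\|\nabla\Theta(\eta_k)\|)$. Thus
$$\|\eta_k-u_j\|\le k\|G_k\|+o(1).$$
If $\eta_k$ is at distance at least $\epsilon$ from the finite set $\{u_j\}$, it follows that $\|G_k\|\le2k\|G_k\|^2/\epsilon$ for large $k$. By (c), the steps taken from such points have finite total length. This holds for each $\epsilon>0$, and the steps tend to zero, so $\eta_k$ has only one accumulation point. The limit satisfies $\nabla\Theta=0$, as claimed. □

**Lemma 5.** *Let the data be $C^\infty$, $\gamma\ge0$ and $0<t\le1$. Suppose $x_{k+1}=T(x_k)$ converges R-linearly to an admissible point $x^*$. Then $w_k=w(x_k)$ has an asymptotic expansion*

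$$w_k\sim w^*+\sum_jp_j(k)\rho_j^k,\qquad 1>\rho_1>\rho_2>\dots>0,$$

*where the $p_j$ are polynomials, and either the sum is finite with negligible remainder or $\rho_j\to0$.*

*Consequently $A$ splits into a set $J\supseteq A_+$ on which $\mu_i$ is eventually positive, a set on which $r_i$ is eventually positive, and a set $U$ on which both are negligible. Moreover, $w_k-w^J(x_k)$ is negligible.***Proof.** Let $\mathcal R$ consist of all finite products of eigenvalues in $(0,1)$ of the branch matrices $DT^J(x^*)$. Only finitely many of its elements exceed any given positive number.

Suppose $w_k=W_k+e_k$, where $W_k$ is $w^*$ plus finitely many terms with bases in $\mathcal R$. Suppose also that $e_k$ has rate $\rho\in(0,1)$, smaller than these bases. We show that $e_k/\rho^k$ is tame and $\rho\in\mathcal R$. Adding the polynomial part to $W_k$ then lowers the rate, and the expansion follows by induction from $W_k=w^*$.

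By Taylor's formula, $\mathcal F(W_k)$ is a finite sum of terms $p(k)\varrho^k$ with $\varrho\in\mathcal R$, up to an error of rate less than $\rho$. The sum $\mathcal F(W_k)+D\mathcal F(w^*)e_k$ also has rate less than $\rho$, since $\mathcal F(w_k)=0$. So the terms with $\varrho>\rho$ vanish. Hence
$$e_k/\rho^k=(\xi_k,\delta_k,\zeta_k,\hat\nu_k,\hat\mu_k,\hat r_k)$$
satisfies (6) with tame right-hand sides. Their polynomial parts vanish if $\rho\notin\mathcal R$. In the same way, $x_{k+1}=x_k+td_k$ gives $\rho\xi_{k+1}=\xi_k+t\delta_k$.

Let $E\supseteq A_+$ be the set of $i$ for which the $\mu_i$-component of $W_k$ is not identically zero. That component dominates $e_k$, so $\mu_i>0$ and $\hat r_i=0$ for large $k$. Likewise, $\hat\mu_i=0$ if the $r_i$-component of $W_k$ is not identically zero. On the remaining set $D$ of indices, $0\le\hat\mu_i\perp\hat r_i\ge0$.

Write $\simeq$ for equality modulo tame sequences. As in Lemma 2, $\zeta_k\simeq\nu^*\ell(\xi_k)$, and therefore
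$$\rho\,\ell(\xi_{k+1})\simeq(1-t\nu^*)\ell(\xi_k).$$
By Lemma 4 in dimension one, $\ell(\xi_k)$ and $\zeta_k$ are tame. Put $\omega_i=\hat\mu_i-\hat\nu\lambda_i$, which equals $\hat\mu_i$ outside $A_+$.

The $a_i$ are independent, so there is a sequence $y\simeq\xi+\delta$ with $a_i^Ty=-\hat r_i$ exactly for $i\in E\cup D$. Define $\tilde\xi$ by
$$M\tilde\xi=y+\sum_{i\in E\cup D}\omega_ia_i.$$
Then $\tilde\xi\simeq\xi$ by (6). These relations say that $y=P_K(M\tilde\xi)$, where $P_K$ projects onto the cone $K=\{y\in L_E:a_i^Ty\le0,\ i\in D\}$. Therefore

$$\tilde\xi_{k+1}\simeq\rho^{-1}\big[(1-t)\tilde\xi_k+tP_K(M\tilde\xi_k)\big].$$

As in the forward–backward envelope [17], the right side is a gradient for the inner product defined by $M$. Its potential is

$$\psi(\xi)=\frac{(1-t)\xi^TM\xi+t\|P_K(M\xi)\|^2}{2\rho}\in\mathcal Q .$$

By Lemma 4, $\xi_k$ is tame. Hence so is $\delta_k$, and by (6) so are $\hat r$, $\omega$, $\hat\nu$ and $\hat\mu$.

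The polynomial part of $e_k/\rho^k$ is nonzero, because $e_k$ has rate $\rho$. If $\rho\notin\mathcal R$, its leading coefficient solves (6), with $\rho\xi=\xi+t\delta$, with $\hat\mu_i\hat r_i=0$ for all $i$, and with $\hat r_i=0$ on $A_+$. It thus solves the linearization of a branch, so $\xi\ne0$ is an eigenvector of some $DT^J(x^*)$ with eigenvalue $\rho$. This contradicts $\rho\notin\mathcal R$.

Finally, a nonnegative sequence with such an expansion is eventually positive or negligible. This gives the splitting of $A$. The point $w_k$ then solves the nonsingular linear system of branch $J$ up to a negligible residual. □

**Theorem 1.** *Let the data be real analytic, and let $x_{k+1}=x_k+td(x_k)$ converge R-linearly to an admissible point. Suppose that $0<t<1$ and $\gamma\ge0$, or that $t=1$, $\gamma=0$ and the constraints are affine. Then the sets $\{i:r_i(x_k)=0\}$ and $\{i:\mu_i(x_k)>0\}$ are constant for large $k$.*

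**Proof.** Take $J$ and $U$ from Lemma 5, and first let $t<1$. Then $T^J$ is a local diffeomorphism, and $x_{k+1}-T^J(x_k)$ is negligible. So for large $k$ the limits
$$\hat x_k=\lim_{j\to\infty}(T^J)^{-j}(x_{k+j})$$
exist and form an orbit of $T^J$. The difference $\Delta_k=x_k-\hat x_k$ is negligible.

In the Noetherian ring of analytic germs at $x^*$, let $\mathfrak a$ be the ideal generated by the functions $r_i^J\circ(T^J)^j$ with $i\in U$ and $j\ge0$. Let $g$ be a vector of finitely many of them that generate $\mathfrak a$. Composition with $T^J$ is a ring automorphism that maps $\mathfrak a$ into itself. By the ascending chain condition, it maps $\mathfrak a$ onto itself. Hence $\|g(x)\|\le C\|g(T^J(x))\|$ near $x^*$.

The sequence $g(\hat x_k)$ is negligible, so
$$\|g(\hat x_k)\|\le C^j\|g(\hat x_{k+j})\|\to0\quad\text{as }j\to\infty.$$
Thus $r_i^J(\hat x_k)=0$ for $i\in U$. All branches $J'$ with $J\subseteq J'\subseteq J\cup U$ therefore coincide at $\hat x_k$.

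For large $k$, the iteration at $x_k$ uses one of these branches. So $\Delta_{k+1}=T^{J'}(x_k)-T^{J'}(\hat x_k)$, and $\|\Delta_{k+1}\|\ge c_0\|\Delta_k\|$. Since $\Delta_k$ is negligible, it vanishes for large $k$. The two sets are then $J\cup U$ and $J$.

Now let $t=1$. The iterates eventually lie in the affine space $\{c_i=0,\ i\in J\}$, on which $T^J$ is a local diffeomorphism. The same construction in this space gives $r_i^J(\hat x_k)=0$, that is, $c_i(\hat x_{k+1})=0$, for $i\in U$. Hence $\Delta_k$ lies in $K=\{y\in L_J:a_i^Ty\le0,\ i\in U\}$, and
$$\Delta_{k+1}=P_K\big(M\Delta_k+o(\|\Delta_k\|)\big).$$
Since $\|P_Ky\|\ge y^Th$ for unit vectors $h\in K$, we again have $\|\Delta_{k+1}\|\ge c_0\|\Delta_k\|$. We conclude as before. □

**Lemma 6.** *For all but countably many $t$, preimages of Lebesgue null sets under $x\mapsto x+td(x)$ are null.*

**Proof.** By Carathéodory's theorem, the multipliers of (2) can be chosen with support on independent rows among $(\nabla f,-1)$ and $(\nabla c_i,-\gamma)$. By (3), one of these rows has a nonzero last entry. So $d(x)$ solves a nonsingular equality-constrained quadratic program. Thus $d$ is a selection of finitely many $C^1$ maps $d^S$, each defined on an open set.

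Each $x$ belongs to at most $n$ of the sets $\{\det(\mathrm{Id}+tDd^S)=0\}$. Only countably many of these sets can therefore have positive measure. For any other $t$, the map $x+td^S(x)$ is a local diffeomorphism off a null set. □

**Theorem 2.** *Let the data be $C^\infty$, and fix $B$, $\gamma$ and $\omega$. For all but countably many $\bar t\in(0,1)$, there is a null set $\mathcal N$ such that Algorithm 1, started outside $\mathcal N$, has the following properties.*

1. *It does not converge R-linearly to an admissible strict saddle.*
2. *It does not converge at all to an admissible strict saddle that satisfies the error bound.*
3. *Suppose that Assumption 2 holds and that all KKT points are admissible and satisfy the error bound. If $\{x_k\}$ is bounded, it converges R-linearly to a KKT point at which $y^THy\ge0$ for all $y\in L_A$.*

**Proof.** By Lemmas 1 and 3, it suffices to prove part 1. Fix $t\in(0,1)$, an admissible strict saddle $x^*$ and a branch $J$ at $x^*$.

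By Lemma 2, there is a splitting $\mathbb R^n=E_u\oplus E_c$, invariant under $DT^J(x^*)$, with $E_u\ne\{0\}$. In suitable norms, the matrix expands $E_u$ by at least $\alpha_1$ and $E_c$ by at most $\alpha_2$, where $\alpha_1>\alpha_2\ge1$. Put $\chi(y)=\|y_u\|-\|y_c\|$ and $\alpha=(\alpha_1+\alpha_2)/2>1$. On a small closed ball $\mathcal U$ about $x^*$,

$$\chi\big(T^J(x)-T^J(x')\big)\ge\alpha\,\chi(x-x').\tag{13}$$

We also take $\mathcal U$ so small that $T$ is a selection of finitely many diffeomorphisms on it. Then, for measurable $Y$,

$$\operatorname{vol}(\mathcal U\cap T^{-1}Y)\le C_1\operatorname{vol}Y.\tag{14}$$

Let $Y_\eta$ be the compact set of initial points of infinite sequences in $\mathcal U$ that satisfy $\|y_{j+1}-T^J(y_j)\|\le\eta$ for all $j$. For two such sequences, (13) gives
$$\chi(y_{j+1}-y'_{j+1})\ge\alpha\chi(y_j-y_j')-C\eta.$$
Both are bounded, so $\chi(y_0-y_0')\le C\eta$. Thus $Y_\eta$ meets every translate of $E_u$ in a set of diameter $O(\eta)$. By Fubini's theorem, $\operatorname{vol}Y_\eta\le C\eta$ for $\eta\le1$.

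Choose $\epsilon<\min\{1,1/C_1\}$. By (14), the points whose $T$-orbit stays in $\mathcal U$ and lies in $Y_{\epsilon^k}$ at time $k$ form a set of measure at most $C(C_1\epsilon)^k$. Hence the points for which this holds at all large $k$ form a null set $\mathcal N(\mathcal U,J)$.

For each $J\subseteq I$, the interiors of countably many such balls cover all admissible strict saddles that have $J$ as a branch. Let $\mathcal N_t$ be the union of the corresponding null sets. By Lemma 5, an orbit of $T$ that converges R-linearly to an admissible strict saddle follows some $T^J$ with negligible errors. It therefore enters $\mathcal N_t$.

By Lemma 1, a convergent run of Algorithm 1 eventually has a constant step $\bar t\omega^j$. If it converges R-linearly to an admissible strict saddle, $x_0$ thus lies in a preimage of some $\mathcal N_{\bar t\omega^j}$ under a finite composition of the maps $x+\bar t\omega^id(x)$. There are countably many such preimages. By Lemma 6, they are all null for all but countably many $\bar t$. □

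In particular, part 3 applies to every quadratic program that has a strictly feasible point and independent active gradients at its KKT points, provided that $B-\nabla^2f$ is positive definite. The KKT points need not be isolated.

## 5. Examples

All examples have $B=\mathrm{Id}$, variables $x=(u,v)$ with $v=(v_0,v_1,v_2)$, and

$$f=g(u)+\tfrac12v^TSv+b(u)^Tv,\qquad c_i=-v_i-\gamma\kappa(u),\quad i=1,2.\tag{15}$$

Here $b_0=0$, $S$ is symmetric with $S_{00}<0$, and $g,\kappa,b$ vanish at $0$ together with their first derivatives. The origin is a KKT point with $\lambda=0$ and $H=\operatorname{diag}(\nabla^2g(0),S)$. It is a strict saddle, because $f$ has negative curvature along $v_0$.

The variable $u$ serves as a clock that switches the two constraints periodically. This stabilizes $v_0$, somewhat as vibration stabilizes Kapitza's inverted pendulum.

Put $Q=\mathrm{Id}-S$ and
$$h(u)=\gamma\big(\|\nabla g\|^2+\nabla\kappa^T\nabla g-\kappa\big).$$
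Let $\Pi_h$ replace coordinates 1 and 2 of a vector by their maxima with $h$. For $F\subseteq\{1,2\}$, let $E_F$ be the projector that keeps the coordinates in $\{0\}\cup F$.

**Lemma 7.** *Suppose $x\to0$ and $v$, $b(u)$, $h(u)$ are $O(\alpha)$, where $\alpha\to0$. Then*

$$d_u=-\nabla g(u)+o(\alpha),\qquad v+d_v=\Pi_{h(u)}\big(Qv-b(u)\big)+o(\alpha).$$

**Proof.** By Lemma 2, $\mu\to0$ and $z=\nabla f^Td$. Up to errors $o(\alpha+\|\mu\|)$, (3) gives
$$d_u=-\nabla g,\qquad v+d_v=Qv-b+(0,\mu_1,\mu_2),\qquad z=-\|\nabla g\|^2.$$
To the same accuracy, $r_i=(Qv-b)_i+\mu_i-h$. By complementarity, $\mu_i=\max\{0,h-(Qv-b)_i\}+o(\alpha+\|\mu\|)$. Hence $\mu=O(\alpha)$, and the result follows. □

**Lemma 8.** *There are a symmetric matrix $S$ and a smooth function $\bar b:\mathbb R\to\{0\}\times\mathbb R^2$ of some period $\tau_0$ with these properties. First, $\|S\|<1$, $S_{00}<0$, and all principal submatrices containing $S_{00}$ are nonsingular. Second, the equation*

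$$v'=V(\varphi,v):=\Pi_0\big(Qv-\bar b(\varphi)\big)-v\tag{16}$$

*has a $\tau_0$-periodic solution $\bar v$ with $\bar v_1,\bar v_2>0$. Third, in some norm and for some $\delta>0$, every solution with $\|v(0)-\bar v(0)\|\le\delta$ satisfies $\|v(\tau_0)-\bar v(0)\|\le\delta/2$.*

**Proof.** For $a\in[0,4]$, take

$$S=-\frac1{10}\begin{pmatrix}1&1&1\\1&0&-a\\1&-a&0\end{pmatrix},\qquad A_F=E_FQ-\mathrm{Id}.$$

Then $\|S\|<1$, and the principal submatrices in question are nonsingular for $a>0$. Each $A_F$ is self-adjoint for the inner product defined by $Q$. Put $e=(1,0,0)^T$ and

$$W=e^{\tau A_{\{2\}}}e^{\tau A_{\{1,2\}}}e^{\tau A_{\{1\}}},\qquad \Gamma(a)=e^TQWe.$$

For $a=0$, the matrix $Q$ has nonnegative entries, so $\Gamma(0)>0$.

For $a=4$, the largest eigenvalues of $A_\emptyset$, $A_{\{1\}}$, $A_{\{1,2\}}$, $A_{\{2\}}$ are simple. The eigenvectors are
$$e,\qquad(\phi,1,0),\qquad(0,1,-1),\qquad(\phi,0,1),\qquad\text{where }\phi=(1+\sqrt5)/2.$$
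Cyclically consecutive index sets are nested. So the $Q$-products of consecutive eigenvectors have the signs of their ordinary scalar products, namely $+,+,-,+$. Hence $\Gamma(4)<0$ for large $\tau$. Fix such a $\tau$, and choose $a\in(0,4)$ with $\Gamma(a)=0$.

Let $\Pi$ be the $Q$-orthogonal projector onto $e$. Then $\Pi W\Pi=0$ and $e^{sA_\emptyset}=e^{s/10}\Pi+e^{-s}(\mathrm{Id}-\Pi)$. Thus
$$W_0=e^{sA_\emptyset}We^{sA_\emptyset}=O(e^{-9s/10}).$$
Fix $s$ with $\|W_0\|<1/4$, and put $\tau_0=2s+3\tau$.

Choose smooth $\tau_0$-periodic functions $p_1$ and $p_2$. Within one period, let them be positive on $(s,s+2\tau)$ and $(s+\tau,s+3\tau)$ respectively, flat at the endpoints, and negative elsewhere. Let $\bar v$ be the unique periodic solution of the linear system

$$\bar v_i'=\max\{p_i,0\}-\bar v_i\quad(i=1,2),\qquad \bar v_0'=(\bar v_0+\bar v_1+\bar v_2)/10,$$

and set $\bar b_i=(Q\bar v)_i-p_i$. Then $\bar v$ solves (16), and $\bar v_1,\bar v_2>0$.

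The field $V$ is Lipschitz. Along $\bar v$ it is differentiable in $v$ at all but finitely many times in a period. So the period map is differentiable at $\bar v(0)$, with derivative $W_0$. This gives the third property. □

**Theorem 3.** *Let $\gamma\ge0$. In each case below there is a problem (15), with a nonempty open set of strictly feasible starting points, from which $x_{k+1}=x_k+t_kd(x_k)$ converges to the strict saddle $0$.*

1. *The data are $C^p$, for any prescribed integer $p\ge2$. The saddle is admissible and satisfies the error bound. The steps are arbitrary numbers in $(0,t^*]$ with $\sum t_k=\infty$, where $t^*>0$ depends only on the problem.*
2. *The data are $C^\infty$, the saddle is admissible, and the steps are as in case 1.*
3. *The objective is cubic, the constraints are bounds, and the error bound holds. The step $t_k$ is the first of $1,\frac12,\frac14,\dots$ with $f(x_k+td_k)\le f(x_k)+\frac14t\nabla f(x_k)^Td_k$.*

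**Proof.** *Cases 1 and 2.* Let $u$ be scalar, and take $S$ and $\bar b$ from Lemma 8. Put $b(u)=\alpha(u)\bar b(\varphi(u))$ for $u>0$, and $b(u)=0$ otherwise. The remaining data are as follows, with $\epsilon>0$ small.

| Case | $g'(u)$ | $\kappa(u)$ | $\varphi(u)$ | $\alpha(u)$ |
|---|---|---|---|---|
| 1 | $\epsilon u$ | $\epsilon^2u^2/(1-2\epsilon)$ | $-\epsilon^{-1}\ln u$ | $u^{p+1}$ |
| 2 | $u^2(\sqrt{1+4u^2}-2u)$ | $u^4$ | $1/u$ | $\exp(-u^{-1/2})$ |

In both cases $h\equiv0$ and the origin is admissible. The data are $C^p$ in case 1 and $C^\infty$ in case 2. In case 1, $H$ is nonsingular on every $L_J$, so the error bound holds.

Put $\varphi_k=\varphi(u_k)$, and let $\hat v_k$ be the $v$-component of $x_k$ divided by $\alpha(u_k)$. While $\hat v_k$ stays in a fixed bounded set, Lemma 7 gives

$$\varphi_{k+1}=\varphi_k+t_k(1+\eta_k),\qquad \hat v_{k+1}=\hat v_k+t_k\big(V(\varphi_k,\hat v_k)+\eta_k'\big).$$

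The errors $\eta_k$ and $\eta_k'$ are uniformly as small as we wish if $\epsilon$ and $u_0$ are small. So the iteration is a slightly perturbed Euler scheme for (16).

Interpolate $\hat v$ linearly in $\varphi$, and take $t^*$ small. By Gronwall's inequality and Lemma 8, if $\|\hat v(j\tau_0)-\bar v(0)\|\le\delta$, then $\hat v$ stays in a fixed bounded set over the next period and $\|\hat v((j+1)\tau_0)-\bar v(0)\|\le\delta$.

Start with $\varphi_0$ slightly below a large multiple of $\tau_0$, and with $\hat v_0$ close to $\bar v(0)$. These conditions define an open set of strictly feasible points. Since $\sum t_k=\infty$, we get $\varphi_k\to\infty$. Hence $u\to0$ and $v=O(\alpha(u))\to0$.

*Case 3.* Take $u\in\mathbb R^3$, $\kappa=0$, $g=\frac12u^TDu$, and

$$D=\operatorname{diag}(2.2,\,0.8,\,1.4),\qquad Q=\begin{pmatrix}3&2&4\\2&0&-14\\4&-14&0\end{pmatrix}.$$

The functions $b_1,b_2$ will be quadratic forms. The principal minors of $S$ containing $S_{00}$ are $-2,-6,-18$ and $594$, so the error bound holds.

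When $v=O(\|u\|^2)$, Lemma 7 applies with $\alpha=\|u\|^2$. Put $G=Du$. Up to a term $o(1)$, the line search accepts $t$ exactly when $t\,G^TDG/\|G\|^2\le3/2$.

We first drop all error terms and construct a reference orbit $(u^k,v^k)$. Starting from $G^0=(3,1,1)$, the quotient $G^TDG/\|G\|^2$ alternates between $2$ and $17/15$. So the steps alternate between $\frac12$ and $1$, and

$$G^1=0.3(-1,2,1),\quad G^2=0.12(3,1,-1),\quad G^3=0.036(-1,2,-1),\quad G^4=0.12^2G^0 .$$

Any three of $u^0,\dots,u^3$ are independent. So a quadratic form can take arbitrary values at these four points.

Let $F_0=\{1\}$, $F_1=\{2\}$ and $F_2=F_3=\emptyset$. For $k=0,\dots,3$, put $p_i^k=h(u^k)+1$ if $i\in F_k$, and $p_i^k=h(u^k)-1$ otherwise. The linear recursions

$$v_i^{k+1}=(1-t_k)v_i^k+t_k\max\{p_i^k,h(u^k)\}\quad(i=1,2),\qquad v_0^{k+1}=(1-t_k)v_0^k+t_k(Qv^k)_0$$

have a unique solution with $v^4=0.12^4v^0$, because their four-step multipliers are $0$ and $36$. Choose $b_i$ with $b_i(u^k)=(Qv^k)_i-p_i^k$. By homogeneity, this defines an orbit of the error-free iteration for all $k$.

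All inequalities that determine the steps and the sets $F_k$ are strict. Near the reference orbit, the four-step map is therefore affine in $v$. Its linear part $N$ is the product of the matrices $(1-t_k)\mathrm{Id}+t_kE_{F_k}Q$. The last factor has range spanned by $e=(1,0,0)$, and the four factors act on $e$ by

$$(1,0,0)\mapsto(2,1,0)\mapsto(8,0,-6)\mapsto(4,0,-3)\mapsto0 .$$

So $N^2=0$. Choose a norm in which $\|N\|\le0.12^4/2$.

Now consider the true iteration. For small $s>0$, put $s_j=0.12^{2j}s$ and write $x_{4j}=(s_j\hat u_j,s_j^2\hat v_j)$. While $(\hat u_j,\hat v_j)$ is near $(u^0,v^0)$, Lemma 7 gives

$$\|\hat u_{j+1}-\hat u_j\|\le Cs_j,\qquad \|\hat v_{j+1}-v^0\|\le\tfrac12\|\hat v_j-v^0\|+C\|\hat u_j-u^0\|+o(1),$$

where $o(1)\to0$ uniformly as $s\to0$. Since $\sum_js_j=O(s)$, every start with $(\hat u_0,\hat v_0)$ close enough to $(u^0,v^0)$ stays in this regime, and so $x_k\to0$. Finally, $v_1^0,v_2^0\ge0$, so these starts include an open set of strictly feasible points. □

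In cases 1 and 2 the constraints are concave and $\|\nabla^2f\|\le1$ near the origin. By (5), Algorithm 1 accepts every step $\bar t\le t^*$ there. Thus part 2 of Theorem 2 fails for $C^p$ data, and it fails for $C^\infty$ data without the error bound.

In case 3 the saddle is not admissible, and the steps keep alternating. For $\gamma=1$, this iteration is exactly Algorithm 1 of [10] with $B_k=\mathrm{Id}$ and the parameters $\omega=1/2$, $\beta=1/4$ used there. Indeed, by (5) the iterates remain strictly feasible and the penalty parameter is never changed, so the merit function reduces to $f$.

## 6. Conclusions

At admissible points, strict complementarity is not needed for saddle avoidance when the data are $C^\infty$ and convergence is linear. For analytic data, it is not needed for the active set to settle either. Both facts follow from an asymptotic expansion of the iterates that remains valid across changes of the active set. The examples show that finite smoothness, sublinear convergence or a restarted line search can each allow convergence to a strict saddle from an open set.

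Our results do not cover dependent active gradients or quasi-Newton matrices $B_k$. It also remains open whether analytic data rule out sublinear convergence to an admissible strict saddle from a set of positive measure.

## References

[1] J.V. Burke, J.J. Moré, On the identification of active constraints, SIAM J. Numer. Anal. 25 (1988) 1197–1211.

[2] D. Davis, D. Drusvyatskiy, Proximal methods avoid active strict saddles of weakly convex functions, Found. Comput. Math. 22 (2022) 561–606.

[3] F. Facchinei, A. Fischer, C. Kanzow, On the accurate identification of active constraints, SIAM J. Optim. 9 (1998) 14–32.

[4] J. Fadili, J. Malick, G. Peyré, Sensitivity analysis for mirror-stratifiable convex functions, SIAM J. Optim. 28 (2018) 2975–3000.

[5] W.L. Hare, A.S. Lewis, Identifying active constraints via partial smoothness and prox-regularity, J. Convex Anal. 11 (2004) 251–266.

[6] A. Kontogiannis, I. Panageas, V. Pollatos, The computational complexity of avoiding strict saddle points in constrained optimization, arXiv:2604.02285.

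[7] C.T. Lawrence, A.L. Tits, A computationally efficient feasible sequential quadratic programming algorithm, SIAM J. Optim. 11 (2001) 1092–1118.

[8] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, Math. Programming 176 (2019) 311–337.

[9] Z.-Q. Luo, P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, SIAM J. Optim. 2 (1992) 43–54.

[10] J. Mo, K. Zhang, Z. Wei, A variant of SQP method for inequality constrained optimization and its global convergence, J. Comput. Appl. Math. 197 (2006) 270–281.

[11] A.-A. Muşat, N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, preprint, 2025.

[12] M. Nouiehed, J.D. Lee, M. Razaviyayn, Convergence to second-order stationarity for constrained non-convex optimization, arXiv:1810.02024.

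[13] O. Pironneau, E. Polak, On the rate of convergence of certain methods of centers, Math. Programming 2 (1972) 230–257.

[14] E. Polak, R. Trahan, D.Q. Mayne, Combined phase I–phase II methods of feasible directions, Math. Programming 17 (1979) 61–73.

[15] S.M. Robinson, Strongly regular generalized equations, Math. Oper. Res. 5 (1980) 43–62.

[16] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981) 206–214.

[17] L. Stella, A. Themelis, P. Patrinos, Forward–backward quasi-Newton methods for nonsmooth optimization problems, Comput. Optim. Appl. 67 (2017) 443–487.

[18] Strict saddle avoidance and escape times in sparse optimization without strict complementarity, arXiv:2612.49702.
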